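\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Os}{\mathbf O}
\newcommand{\N}{\mathbf N}
\newcommand{\g}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\AAn}{\mathbb A}
\newcommand{\BBn}{\mathbb B}
\newcommand{\Sz}{\Sigma_{\mathbf{xx.z}}}
\newcommand{\So}{\Sigma_{\mathbf{xx.o}}}
\newcommand{\tz}{\hat\tau^{\mathbf z}}
\newcommand{\tO}{\hat\tau^{\mathbf o}}
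\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\forb}{forb}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\avar}{a.var}

\title{Optimal adjustment in causal linear models beyond least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henckel, Perkovi\'c and Maathuis proved that in a causal linear model a graphically defined set $\Os$ gives least squares the smallest asymptotic variance among all valid adjustment sets. We determine for which other regression methods this is true. It holds for a rank regression if and only if the score function is the quantile function of a log-concave distribution. This covers the Wilcoxon, normal and Savage scores. The outcome noise needs a positive density with finite Fisher information, but no moments. In a large class of convex M-regressions, it holds only for the quadratic loss and for sums of two exponentials. In particular it fails for Huber, median and quantile regression. We also derive a sharp efficiency bound for all regression equivariant estimators based on a given valid set. The set $\Os$ minimizes this bound, and the known graphical comparison criterion orders it, so that existing optimal sets for graphs with hidden variables minimize it as well.
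\end{abstract}

\section{Introduction}

A causal graph usually admits many valid adjustment sets for a total effect. Each removes confounding, but the resulting estimators can differ greatly in precision. Kuroki and Miyakawa (2003) and Kuroki and Cai (2004) compared special pairs of sets in Gaussian linear models. Henckel, Perkovi\'c and Maathuis (2022), HPM below, found a more general comparison criterion. Their main theorem (Theorem 3.13; we use the numbering of the arXiv version) states that one set $\Os$, determined by the graph, is optimal for least squares under all error distributions with finite variance.

This theorem has been extended in several directions. Rotnitzky and Smucler (2020) proved it for nonparametric adjustment with discrete treatments. For graphs with hidden variables, Smucler et al.\ (2022) gave sufficient conditions for an optimal set to exist. Runge (2021) characterized existence for an information criterion, and Kim et al.\ (2026) did so for the nonparametric variance. Guo and Perkovi\'c (2022) found the most efficient regular estimator based on the sample covariance matrix. Rutsch et al.\ (2025) study finite samples and Okubo (2026) studies other estimands.

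For linear models, this work concerns least squares or other functions of the sample covariance matrix. Runge (2021) linked his criterion to the variance of least squares and left other estimators open. With non-Gaussian errors, however, least squares is inefficient, and with infinite error variance it does not attain the rate $n^{-1/2}$. One would then use rank, quantile or robust regression. It is natural to expect $\Os$ to remain the right set, but for median regression it can be arbitrarily worse than the empty set (Example \ref{ex:median}).

Our first result is an asymptotic variance formula for rank regression and M-regression with any valid adjustment set (Proposition \ref{prop:avar}). These regressions are misspecified in general, so the classical formulas do not apply directly.

Our main result, Theorem \ref{thm:main}, contains the optimality and minimality statements of HPM as its least squares case. It extends them to a family of rank regressions and to one further family of M-regressions. It also shows that no other rank regression, and no other M-regression in a large class, has this property. Theorem \ref{thm:errors} gives conditions on the errors under which the remaining standard methods can still rely on $\Os$.

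Our third result lets the method vary with the set. Theorem \ref{thm:equiv} identifies the best precision that any regression equivariant estimator can obtain from a valid set, and proves both the comparison criterion and the optimality of $\Os$ for it. Corollary \ref{cor:hidden} covers hidden variables.

Several ingredients are known. That added noise can improve a robust location estimator was studied by Pan et al.\ (2018). The inequality behind Theorem \ref{thm:errors}(i) is the dispersivity of log-concave laws (Lewis and Thompson, 1981; Droste and Wefelmeyer, 1985). The convexity of $y^2/g(x)$ for concave $g$ is standard (see Dolbeault et al., 2009). The location functionals of our exponential losses appear among the additive statistics of Mu et al.\ (2024). Our asymptotic argument uses regression rank scores (Gutenbrunner and Jure\v ckov\'a, 1992) and contiguity as in Jure\v ckov\'a (1969). Lemma \ref{lem:split} develops HPM's observation that the two least squares residuals are independent. The proofs are collected in the Supplement.

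\section{Preliminaries}

\noindent\textbf{Graphs.}
We use the graphical terminology of HPM. Throughout, $\g$ is a maximally oriented partially directed acyclic graph (maximal PDAG) on a node set $\mathbf V$. DAGs and CPDAGs are special cases. The treatments $\X$ and outcomes $\Y$ are disjoint, and every outcome is a possible descendant of $\X$. A set is \emph{valid} if it satisfies the generalized adjustment criterion relative to $(\X,\Y)$ (Perkovi\'c et al., 2017). We assume that a valid set exists.

The causal nodes $\cn$ are the nodes outside $\X$ on proper directed paths from $\X$ to $\Y$. In a DAG the forbidden set is $\forb=\de(\cn)\cup\X$; in a maximal PDAG it is defined with possibly directed paths. The set of HPM is
\[
\Os=\pa(\cn)\setminus\forb .
\]
They show that it is valid.

\head{Causal linear model.}
The data are $n$ independent copies of a vector satisfying
$V_i=\sum_{V_j\in\pa(V_i,\D)}\alpha_{ij}V_j+\epsilon_{v_i}$,
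with independent errors, for a DAG $\D$ represented by $\g$. Let $\N=\mathbf V\setminus\de(\cn)$, computed in $\D$. This set contains $\X$ and every valid set. We assume that the errors of nodes in $\N$ have mean zero and finite positive variance. \emph{No moments are assumed for the other errors.}

Outcomes are regressed one at a time. For $Y\in\Y$, substituting the equations of the causal nodes gives
\begin{equation}\label{eq:reduced}
Y=\tau^T\X+\gamma^T\Os+\eta .
\end{equation}
Here $\tau$ is the total effect, and $\eta$ is $\epsilon_y$ plus a linear combination of the errors of other causal nodes. The variable $\eta$ is independent of $\N$ (Section \ref{sec:existing}).

We call a random variable \emph{smooth} if it has a positive, absolutely continuous density $f$ with finite Fisher information $I=\int f'^2/f$. Adding an independent variable preserves smoothness. Thus $\eta$ is smooth whenever $\epsilon_y$ is.

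\head{Regression methods.}
We regress $Y$ on $(\X,\Z)$ by minimizing a convex function $L_n$ of the vector of residuals. The estimator $\tz$ is the $\X$-part of any measurable minimizer.

A \emph{rank regression} (Jaeckel, 1972) is specified by a nondecreasing score $\varphi$ on $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. It uses
\[
L_n(v)=\sum_{i=1}^n\varphi_{n,i}\,v_{(i)},
\]
where $v_{(1)}\le\dots\le v_{(n)}$ are the ordered residuals. The numbers $\varphi_{n,i}$ are nondecreasing in $i$ and sum to zero, and $\varphi_n(r)=\varphi_{n,\lceil nr\rceil}$ converges to $\varphi$ in $L^2(0,1)$. Quantile regression at level $t$ is obtained with $\varphi(r)\propto 1\{r>t\}-(1-t)$.

An \emph{M-regression} (Huber, 1973) is specified by a convex loss $\rho$ that tends to infinity in both directions. It uses $L_n(v)=\min_c\sum_i\rho(v_i-c)$. We write $\psi$ for the right derivative of $\rho$. Quadratic polynomials $\rho$ give least squares.

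A model is \emph{eligible} for a method if the following holds for each outcome:
\begin{itemize}[itemsep=0pt]
\item for least squares, $\eta$ has finite variance;
\item for a rank regression, $\eta$ is smooth;
\item for any other M-regression, $\eta$ is smooth and $E\psi(\eta+c+b^T\N)^2<\infty$ for all $b,c$.
\end{itemize}

\head{Variance factor.}
Let $e$ be smooth, with density $f_e$ and distribution function $F_e$. For a rank regression put $\xi=\varphi\circ F_e$. For an M-regression put $\xi(x)=\psi(x-\theta)$, where $\theta$ solves $E\psi(e-\theta)=0$. Define
\begin{equation}\label{eq:factor}
\lambda(e)=-\int\xi f_e'\,dx=\int f_e\,d\xi,\qquad
\V(e)=\frac{E\xi(e)^2}{\lambda(e)^2}.
\end{equation}
If $E\xi(e)^2<\infty$, then $0<\lambda(e)<\infty$. The two integrals agree by Fubini's theorem for bounded $\xi$, and by truncation in general. For least squares, $\V(e)=\var(e)$, whether or not $e$ is smooth. In all cases $\V$ is shift invariant. For a rank regression,
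\begin{equation}\label{eq:rankfactor}
\V(e)=\lambda(e)^{-2},\qquad \lambda(e)=\int_0^1h_e\,d\varphi,\qquad h_e=f_e\circ F_e^{-1}.
\end{equation}

We write $\Sz$ for the covariance matrix of the residual of $\X$ after linear projection on $\Z$, and $\preceq$ for the Loewner order.

\section{Main Results}

\subsection{Total effect estimation by rank regression and M-regression}

By \eqref{eq:reduced}, the regression on $(\X,\Os)$ has an error independent of its regressors. For other valid sets this can fail. An example is $\Z=\{S\}$ in $X\to Y\leftarrow O\to S$ with non-Gaussian errors. The classical variance formula nevertheless holds for the coefficients of $\X$.

\begin{Proposition}\label{prop:avar}
Consider any rank regression or M-regression, an eligible model, an outcome $Y$ and a valid set $\Z$. There is a vector $c$ such that, with $W_{\mathbf z}=\gamma^T\Os-c^T\Z$, the limit law of $\sqrt n(\tz-\tau)$ is normal with mean zero and covariance matrix
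\[
\avar(\tz)=\V(\eta+W_{\mathbf z})\,\Sz^{-1}.
\]
Moreover $W_{\mathbf z}=0$ if $\Os\subseteq\Z$, and $\Sz\preceq\So$.
\end{Proposition}

The vector $c$ may depend on the method, but $W_{\mathbf z}$ is always independent of $\eta$. The optimality of $\Os$ therefore depends on whether independent noise can decrease $\V$.

\subsection{The methods for which $\Os$ is optimal}

\begin{Definition}\label{def:class}
The class $\mathcal C$ consists of
\begin{enumerate}[label=(\alph*)]
\item least squares;
\item the rank regressions whose score is the quantile function of a log-concave distribution;
\item the M-regressions with $\rho(x)=c_1\exp(ax)+c_2\exp(-bx)+c_3$, where $a,b,c_1,c_2>0$.
\end{enumerate}
A loss is \emph{balanced} if $|\psi(x)|\le C\exp(C|x|)$ for some $C$, and $\psi$ is either bounded, or unbounded in both directions.
\end{Definition}

The Wilcoxon, normal and Savage scores are the quantile functions of the standardized uniform, normal and exponential distributions, so they fall under (b). The Huber, quantile and expectile losses and the losses $|x|^p$ with $p\ge1$ are balanced.

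\begin{Theorem}\label{thm:main}
The following three statements hold.
\begin{enumerate}
\item For every method in $\mathcal C$, every eligible model, every valid set $\Z$ and every outcome,
\begin{equation}\label{eq:opt}
\avar(\tO)\preceq\avar(\tz).
\end{equation}
\item If in (i) the two matrices have the same diagonal for every outcome, and the distribution of $\mathbf V$ is faithful to $\g$, then $\Os\subseteq\Z$.
\item Consider a method outside $\mathcal C$ that is a rank regression or an M-regression with a balanced loss. Then there is an eligible model on the graph $X\to Y\leftarrow O$ in which the empty set gives a strictly smaller asymptotic variance than $\Os=\{O\}$.
\end{enumerate}
\end{Theorem}

For least squares, the diagonal entries of \eqref{eq:opt} and statement (ii) are parts (ii) and (iii) of HPM's Theorem 3.13. Statement (iii) needs no regularity of the score, so the classification of rank regressions is complete.

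\begin{Remark}
For normal scores and smooth $\eta$ with finite variance, Chernoff and Savage (1958) proved $\V(\eta)\le\var(\eta)$, with equality only for Gaussian $\eta$. Hence normal scores regression with $\Os$ is at least as precise as both normal scores regression and least squares with any valid set. Theorem \ref{thm:main} also applies when least squares has no asymptotic variance. For standard Cauchy $\eta$, the optimal Wilcoxon covariance is $(\pi^2/3)\So^{-1}$.
\end{Remark}

\begin{Example}\label{ex:median}
Let $Y=X+O+\eta$ with independent summands. Let $X$ be standard normal, let $O=\pm d$ with equal probabilities, and let $\eta$ be the equal mixture of $\mathcal N(-d,1)$ and $\mathcal N(d,1)$. For median regression and symmetric $e$, we have $\V(e)=1/(4f_e(0)^2)$. Therefore
\[
\frac{\avar(\tO)}{\avar(\hat\tau^{\emptyset})}
=\frac{f_{\eta+O}(0)^2}{f_\eta(0)^2}\ge\frac{\exp(d^2)}{4}.
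\]
At $d=2$, adjusting for this pure outcome predictor multiplies the asymptotic variance by more than $13$. For every method in $\mathcal C$ the same adjustment reduces it.
\end{Example}

The noise in this example is bimodal. Conditions on its shape restore the optimality of $\Os$ for methods outside $\mathcal C$.

\begin{Theorem}\label{thm:errors}
Let $P$ be the law of a smooth random variable, and consider the eligible models, on all graphs, in which $\eta$ has law $P$.
\begin{enumerate}
\item If $P$ is log-concave, then \eqref{eq:opt} holds for every rank regression. If $P$ is not log-concave, then \eqref{eq:opt} fails in one of these models for quantile regression at some level.
\item If $P$ has an even unimodal density, then \eqref{eq:opt} holds for every M-regression with $\rho$ even and $\psi$ concave on $(0,\infty)$. This includes Huber and median regression.
\end{enumerate}
\end{Theorem}

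Log-concavity thus plays two roles. It characterizes the scores that work for all errors, and the errors that work for all scores.

\subsection{Comparing valid sets over all equivariant estimators}

An estimator $T_n$ is \emph{equivariant for $\Z$} if it is a function of the observations of $(\X,\Z,Y)$ and replacing $Y$ by $Y+a^T\X+b^T\Z$ adds $a$ to it. We require this whenever the design, with an intercept, has full rank. With equivariant tie-breaking, the class contains all methods above, as well as nonconvex methods such as least trimmed squares.

For smooth $\eta$, let $p$ be the conditional density of $Y$ given $(\X,\Z)$ and put
\[
J_{\mathbf z}=E\big[\{\partial_y\log p(Y\mid\X,\Z)\}^2\big],\qquad
\avar^*(\Z)=J_{\mathbf z}^{-1}\,\Sz^{-1}.
\]

\begin{Theorem}\label{thm:equiv}
Let $\eta$ be smooth and let $\Z,\Z_1,\Z_2$ be valid.
\begin{enumerate}
\item If $T_n$ is equivariant for $\Z$ and $\sqrt n(T_n-\tau)$ converges in distribution, then the limit is the convolution of $\mathcal N(0,\avar^*(\Z))$ with some probability law.
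\item For every $\delta>0$ there is an estimator, equivariant for $\Z$ and possibly depending on the model, whose limit law is centred normal with covariance at most $(1+\delta)\avar^*(\Z)$.
\item If $Y\perp_{\g}\Z_1\setminus\Z_2\mid\X\cup\Z_2$ and $\X\perp_{\g}\Z_2\setminus\Z_1\mid\Z_1$, then $\avar^*(\Z_2)\preceq\avar^*(\Z_1)$.
\item $\avar^*(\Os)=I(\eta)^{-1}\So^{-1}\preceq\avar^*(\Z)$.
\end{enumerate}
\end{Theorem}

The failures in Theorem \ref{thm:main}(iii) are therefore due to the method. No combination of a valid set and an equivariant estimator improves on what can be obtained from $\Os$.

The condition in (iii) is that of HPM's Theorem 3.4. It does not require the other nodes of the graph to be observed, which gives the following consequence.

\begin{Corollary}\label{cor:hidden}
Consider a DAG with hidden nodes, observed treatments, one observed outcome and an observed valid set. Suppose that it satisfies Conditions I and II of Kim et al.\ (2026), that is, it admits a uniformly optimal observed set for nonparametric adjustment. Then their generalized Runge set $\Os_R$ minimizes $\avar^*$ among the observed valid sets, in every causal linear model with smooth $\eta$.
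\end{Corollary}

\section{Discussion}

The set $\Os$ can be combined with the Wilcoxon, normal or Savage score without any condition on the shape or the tails of the outcome noise. For Huber and quantile regression a condition on the noise is needed, and Theorem \ref{thm:errors} supplies one.

Our results have limits. They are asymptotic for a fixed graph, and the treatments and covariates must have finite variance. For methods other than least squares we assume smoothness, which HPM do not need. We prove the pairwise criterion for the bound $\avar^*$, and do not claim it for a fixed rank regression.

The classification of M-regressions omits losses of faster than exponential growth and losses whose derivative is bounded on exactly one side. The second group contains further positive cases. For $\psi(x)=\exp(ax)-1$, the computation in Lemma \ref{lem:mono} gives $a^2\V(e)=E\exp(2ae)/\{E\exp(ae)\}^2-1$, which increases under independent noise. We leave the description of this group open.

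\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24, 35--48.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

Dolbeault, J., Nazaret, B. and Savar\'e, G. (2009). A new class of transport distances between measures. \emph{Calc. Var. Partial Differential Equations} 34, 193--231.

Droste, W. and Wefelmeyer, W. (1985). A note on strong unimodality and dispersivity. \emph{J. Appl. Probab.} 22, 235--239.

Guo, F. R. and Perkovi\'c, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. \emph{J. Mach. Learn. Res.} 23.

Gutenbrunner, C. and Jure\v ckov\'a, J. (1992). Regression rank scores and regression quantiles. \emph{Ann. Statist.} 20, 305--330.

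Henckel, L., Perkovi\'c, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{J. R. Stat. Soc. B} 84, 579--599. arXiv:1907.02435.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

Jure\v ckov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \emph{Ann. Math. Statist.} 40, 1889--1900.

Kim, J., Youn, Y. D., Yoo, S., Cho, S. and Lee, S. (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.

Kuroki, M. and Cai, Z. (2004). Selection of identifiability criteria for total effects by using path diagrams. \emph{Proc. UAI 2004}.

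Kuroki, M. and Miyakawa, M. (2003). Covariate selection for estimating the causal effect of control plans by using causal diagrams. \emph{J. R. Stat. Soc. B} 65, 209--222.

Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18, 76--90.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica} 92.

Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.

Pan, Y., Duan, F., Chapeau-Blondeau, F. and Abbott, D. (2018). Noise enhancement in robust estimation of location. \emph{IEEE Trans. Signal Process.} 66, 1953--1966.

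Perkovi\'c, E., Kalisch, M. and Maathuis, M. H. (2017). Interpreting and using CPDAGs with background knowledge. \emph{Proc. UAI 2017}.

Perkovi\'c, E., Textor, J., Kalisch, M. and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. \emph{J. Mach. Learn. Res.} 18.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{J. Mach. Learn. Res.} 21.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. \emph{Proc. NeurIPS 2021}.

Rutsch, N., Magliacane, S. and van der Pas, S. (2025). Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. \emph{Biometrika} 109, 49--65.

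van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par\endgroup

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

\section{Preliminaries and existing results}\label{sec:existing}

We use the following published results.

\begin{enumerate}[label=(F\arabic*)]
\item Under our standing assumptions, $\Os$ is valid and equals the corresponding set of $\D$, and $\Y\subseteq\cn$ in $\D$ (HPM, Theorem 3.13(i), Lemmas E.6 and E.7). Sets valid in $\g$ are valid in $\D$ (Perkovi\'c et al., 2017, Theorem 4.4), and d-separations of $\g$ hold in $\D$ (HPM, Lemma C.1). In $\D$ we have $\X\cap\de(\cn)=\emptyset$ (Perkovi\'c et al., 2018, Corollary 27).

\item If $\Z$ is valid, then $\X\perp_{\D}\Os\setminus\Z\mid\Z$ (HPM, Lemma E.5). Equivalently, $\Z$ separates $\X$ from $\Os\setminus\Z$ in the moral graph of $\an(\X\cup\Z\cup\Os)$ (Lauritzen, 1996, Proposition 3.25).

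\item Let $Q_n$ be random convex functions on $\mathbb R^k$. If they converge pointwise in probability to a nonrandom function with a unique minimizer, their minimizers converge to it in probability. If $Q_n(a)-Q_n(0)=-a^T\Delta_n+\lambda|a|^2/2+o_P(1)$ for each $a$, with $\Delta_n=O_P(1)$ and $\lambda>0$, their minimizers equal $\Delta_n/\lambda+o_P(1)$ (Hjort and Pollard, 1993).

\item Let $\eta$ be smooth, put $\ell=-f_\eta'/f_\eta$, and let the vector $A$ be linear in $\N$. The laws of $(\N,\eta+\vartheta^TA)$ are differentiable in quadratic mean at $\vartheta=0$, with score $A\ell(\eta)$. Hence their $n$-fold products at $\vartheta=O(n^{-1/2})$ are contiguous to those at $0$. A measurable image of the family is again differentiable in quadratic mean, and its score is the conditional expectation of the original score. In such a family, with nonsingular information $J$, the limit law of a regular estimator of $\Gamma\vartheta$ has $\mathcal N(0,\Gamma J^{-1}\Gamma^T)$ as a convolution factor (van der Vaart, 1998, Chapter 7 and Theorem 8.8; Le Cam and Yang, 1988).

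\item A function $\varphi$ is the quantile function of a nondegenerate log-concave law if and only if it is continuously differentiable with $\varphi'=1/g$, where $g$ is positive and concave on $(0,1)$. In particular, a smooth $e$ is log-concave if and only if $h_e$ is concave (Bobkov, 1996, Proposition A.1).
\end{enumerate}

By (F1) we may work in $\D$ from now on. Suppose a parent of a causal node lies in $\de(\cn)$. Since $\de(\cn)$ avoids $\X$, that parent lies on a proper directed path from $\X$ to $\Y$. So all parents of causal nodes lie in $\X\cup\cn\cup\Os$, and repeated substitution gives \eqref{eq:reduced}. The coefficient of $\X$ is the sum of the path products over proper directed paths, which is the total effect. The set $\N$ is ancestral and avoids $\cn$. It is therefore independent of $\eta$, has mean zero and has a positive definite covariance matrix.

\section{Proof of Proposition \ref{prop:avar}}

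The proof uses two lemmas, stated after it. Lemma \ref{lem:split} splits the regressors into two independent blocks and confines the misspecification to one of them. Lemma \ref{lem:fit} controls the fit on that block. No rate of convergence is needed for this fit.

\begin{proof}[Proof of Proposition \ref{prop:avar}]
Take $A,B,U,\Gamma$ from Lemma \ref{lem:split}, which also gives $\Sz\preceq\So$. Let $\AAn,\BBn,u$ hold the $n$ observations of $A,B,U$. A linear change of parameters gives $\tz-\tau=\Gamma\hat a$, where $\hat a$ is the $a$-part of a minimizer of $L_n(u-\AAn a-\BBn b)$. We shall find $b_0$ such that, with $e=U-b_0^TB$,
\begin{equation}\label{eq:goal}
\sqrt n\,\hat a\xrightarrow{d}\mathcal N(0,\V(e)\,\mathrm{Id}).
\end{equation}
This suffices. Indeed $\Gamma\Gamma^T=\Sz^{-1}$, and $W_{\mathbf z}=e-\eta$ has the stated form and vanishes when $\Os\subseteq\Z$.

We use the following fact repeatedly. If $w\in\mathbb R^n$ is a function of $(\BBn,u)$, then by independence
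\begin{equation}\label{eq:cond}
E\big[\,|n^{-1/2}\AAn^Tw|^2\;\big|\;\BBn,u\big]=\dim(A)\,|w|^2/n .
\end{equation}

\emph{Least squares.} Let $b_0$ be the population least squares coefficient of $U$ on $B$. Let $\Pi$ project onto the orthogonal complement of the constant vector and the columns of $\BBn$. Then $\hat a=(\AAn^T\Pi\AAn)^{-1}\AAn^T\Pi u$. By the law of large numbers, $\AAn^T\Pi\AAn/n\to\mathrm{Id}$ and $n^{-1}\sum_i\{(\Pi u)_i-(e_i-Ee)\}^2\to0$. By \eqref{eq:cond}, $\sqrt n\hat a=n^{-1/2}\sum_iA_i(e_i-Ee)+o_P(1)$. This gives \eqref{eq:goal}, since $A$ and $e$ are independent.

\emph{Other methods.} Take $b_0$ from Lemma \ref{lem:fit}, and let $\xi$ and $\lambda=\lambda(e)$ be as in \eqref{eq:factor}. Let $s(v)$ be the subgradient of least norm of the convex function $v\mapsto\min_bL_n(v-\BBn b)$. It is a function of $(\BBn,v)$, and it is a subgradient of $L_n$ at the minimizing residual vector. Put
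\[
\Delta_n(a)=n^{-1/2}\AAn^Ts(u-\AAn a/\sqrt n),\qquad
\Delta_n=n^{-1/2}\sum_iA_i\xi(e_i).
\]
We claim that for each fixed $a$,
\begin{equation}\label{eq:linear}
\Delta_n(a)=\Delta_n-\lambda a+o_P(1).
\end{equation}

Choose $\chi_m\in C_c^\infty(\mathbb R)$ with $E\{\chi_m(e)-\xi(e)\}^2\to0$, and define
\[
R_{n,m}(v)=n^{-1/2}\sum_iA_i\{s_i(v)-\chi_m(v_i-b_0^TB_i)\}.
\]
By Lemma \ref{lem:fit} and \eqref{eq:cond}, $\lim_m\limsup_nP(|R_{n,m}(u)|>\varepsilon)=0$ for every $\varepsilon>0$. Replacing $u$ by $u-\AAn a/\sqrt n$ amounts to shifting $\eta_i$ by $-a^TA_i/\sqrt n$. By (F4), the likelihood ratios of the shifted to the original samples are uniformly integrable. So the same double limit holds for $R_{n,m}(u-\AAn a/\sqrt n)$.

For fixed $m$, the function $\chi_m'$ is uniformly continuous, and $\max_i|A_i|/\sqrt n\to0$ in probability. Hence
\[
n^{-1/2}\sum_iA_i\chi_m(e_i-a^TA_i/\sqrt n)=n^{-1/2}\sum_iA_i\chi_m(e_i)-E\chi_m'(e)\,a+o_P(1).
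\]
As $m\to\infty$, the first term on the right approaches $\Delta_n$ in mean square, uniformly in $n$. Also $E\chi_m'(e)=-\int\chi_mf_e'\to\lambda$, by the Cauchy--Schwarz inequality and $I(e)<\infty$. This proves \eqref{eq:linear}.

The convex function $Q_n(a)=\min_bL_n(u-\AAn a/\sqrt n-\BBn b)$ is minimized by $\sqrt n\hat a$ and has the subgradient $-\Delta_n(a)$ at $a$. So $Q_n(a)-Q_n(0)$ lies between the left and right Riemann sums of $t\mapsto-a^T\Delta_n(ta)$ on any grid in $[0,1]$. By \eqref{eq:linear} it equals $-a^T\Delta_n+\lambda|a|^2/2+o_P(1)$. Now (F3) gives $\sqrt n\hat a=\Delta_n/\lambda+o_P(1)$, and the central limit theorem gives \eqref{eq:goal}.
\end{proof}

\begin{Lemma}\label{lem:split}
Let $\Z$ be valid. There are an invertible linear transformation $(A,B)$ of $(\X,\Z)$ and a variable $U=Y-\tau^T\X-c_0^T\Z$ with the following properties.
\begin{enumerate}
\item $B$ is a linear function of $\Z$, and $A$ has identity covariance matrix.
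\item $A$, $\eta$ and $(B,U-\eta)$ are mutually independent.
\item If $\Gamma a$ denotes the coefficient of $\X$ in $a^TA$, then $\Gamma\Gamma^T=\Sz^{-1}$.
\item If $\Os\subseteq\Z$, then $B$ is empty and $U=\eta$.
\end{enumerate}
Moreover $\Sz\preceq\So$.
\end{Lemma}

\begin{proof}
Restrict $\D$ to $\an(\X\cup\Z\cup\Os)\subseteq\N$ and put $\mathbf R=\X\cup\Z$. Let $\mathbf K$ consist of $\Os\setminus\Z$ and all nodes connected to it in the moral graph by paths that avoid $\Z$. By (F2), $\mathbf K\cap\mathbf R=\emptyset$. Let $\mathbf H$ consist of $\mathbf K$ and its children. A node and its parents form a clique of the moral graph, so
\[
\{v\}\cup\pa(v)\subseteq\mathbf K\cup\Z\quad(v\in\mathbf H),\qquad
\pa(v)\cap\mathbf K=\emptyset\quad(v\notin\mathbf H).
\]
In particular $\mathbf H\subseteq\mathbf K\cup\Z$. Define recursively
\[
\tilde v=\epsilon_v+\sum_{w\in\pa(v)\setminus\mathbf R}\alpha_{vw}\tilde w .
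\]
By induction along a topological order, $v-\tilde v$ is a linear combination of strict ancestors of $v$ in $\mathbf R$. The same induction gives two further facts.

If $v\in\mathbf H$, its parents outside $\mathbf R$ lie in $\mathbf K$ and its parents in $\mathbf R$ lie in $\Z$. So $\tilde v$ involves only errors of nodes in $\mathbf H$, and $v-\tilde v$ is linear in $\Z$. If $v\notin\mathbf H$, its parents outside $\mathbf R$ lie outside $\mathbf K\cup\Z$, hence outside $\mathbf H$. So $\tilde v$ involves only errors of nodes outside $\mathbf H$.

Put
\[
A=(\tilde v)_{v\in\mathbf R\setminus\mathbf H},\qquad
B=(\tilde v)_{v\in\Z\cap\mathbf H},\qquad
U=\eta+\sum_{v\in\Os\setminus\Z}\gamma_v\tilde v .
\]
The map $\mathbf R\mapsto(A,B)$ is triangular with unit diagonal in a topological order, so it is invertible. Standardize $A$ linearly. The form of $U$ and properties (i), (ii) and (iv) follow from the facts above and \eqref{eq:reduced}.

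Write $(A,B)=T\mathbf R$. Then $\operatorname{Cov}(\mathbf R)^{-1}=T^T\operatorname{diag}(\mathrm{Id},\operatorname{Cov}(B)^{-1})\,T$. The $\X\X$ block of the left side is $\Sz^{-1}$. That of the right side is $\Gamma\Gamma^T$, because $B$ does not involve $\X$. This is (iii).

The residual of $\X$ on $\Z$ is linear in $(A,B)$ and uncorrelated with $B$, so it is linear in $A$ alone. It is thus uncorrelated with $\tilde v$ for $v\in\Os\setminus\Z$. Being uncorrelated with $\Z$, it is uncorrelated with all of $\Os$. Hence $\Sz=\Sigma_{\mathbf{xx.zo}}\preceq\So$.
\end{proof}

\begin{Lemma}\label{lem:fit}
Consider a method other than least squares and an eligible model. Let $B$ and $U-\eta$ be linear in $\N$, with $\operatorname{Cov}(B)$ nonsingular. Then any minimizer $\hat b$ of $L_n(u-\BBn b)$ converges in probability to a constant $b_0$. With $e=U-b_0^TB$ and $\xi$ as in \eqref{eq:factor}, every subgradient $s$ of $L_n$ at $u-\BBn\hat b$ satisfies
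\[
n^{-1}\sum_i\{s_i-\xi(e_i)\}^2\to0\quad\text{in probability.}
\]
\end{Lemma}

\begin{proof}
\emph{M-regression.} The function $\bar\rho(x)=E\{\rho(\eta+x)-\rho(\eta)\}$ has derivative $E\psi(\eta+x)$. This derivative changes sign, and it is strictly increasing because $f_\eta>0$. So $\bar\rho$ is strictly convex and coercive. The population criterion
\[
E\{\rho(U-b^TB-c)-\rho(\eta)\}=E\bar\rho(U-\eta-b^TB-c)
\]
is finite, since $|\rho(x+y)-\rho(x)|\le|y|\{|\psi(x)|+|\psi(x+y)|\}$. It is strictly convex and coercive in $(b,c)$, since $1$ and the components of $B$ are linearly independent. By (F3), the fitted pair $(\hat b,\hat c)$ converges to its minimizer $(b_0,\theta)$, and $E\psi(e-\theta)=0$.

Each $s_i$ is a subgradient of $\rho$ at $U_i-\hat b^TB_i-\hat c$. For any $\delta>0$, with probability tending to one and for all $i$,
\[
|s_i-\xi(e_i)|\le\psi\{e_i-\theta+\delta(1+|B_i|_1)\}-\psi\{e_i-\theta-\delta(1+|B_i|_1)\}.
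\]
The bound is square integrable by eligibility, because $|B|_1$ always equals one of finitely many linear forms. It tends to zero almost surely as $\delta\to0$, because $e$ has a density. The law of large numbers and dominated convergence finish this case.

\emph{Rank regression.} Let $d_b$ be the quantile function of $U-b^TB$ minus that of $U$, and let $d_{b,n}$ be its empirical version. Sorting is a contraction, so $\|d_{b,n}\|_2^2\le|\BBn b|^2/n$. Almost surely, $d_{b,n}$ is thus bounded in $L^2$ and converges pointwise to $d_b$, hence also weakly. Therefore
\[
n^{-1}\{L_n(u-\BBn b)-L_n(u)\}=\int\varphi_nd_{b,n}\;\longrightarrow\;Q(b)=\int\varphi d_b .
\]
Put $k_t(r)=1\{r>t\}-(1-t)$. For almost all $r$, Fubini's theorem gives $\int k_t(r)\,d\varphi(t)=\varphi(r)$ and $\int|k_t(r)|\,d\varphi(t)\le|\varphi(r)|+1$. So $Q(b)=\int Q_t(b)\,d\varphi(t)$, where $Q_t(b)=\int k_td_b$.

Let $\rho_t(x)=x(t-1\{x<0\})$. Then
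\[
Q_t(b)=\min_cE\{\rho_t(U-b^TB-c)-\rho_t(\eta)\}-\min_cE\{\rho_t(U-c)-\rho_t(\eta)\}.
\]
To see this, note that the minima are attained at the $t$-quantiles. The expectation of an integrable difference depends only on the two marginal laws, so it may be computed under the quantile coupling, which gives $\int k_td_b$.

By the first part of the proof, each $Q_t$ is strictly convex and coercive. Hence $Q$ is strictly convex. For $b\ne0$, the ratio $Q_t(rb)/r$ increases to a positive limit as $r\to\infty$. By monotone convergence so does $Q(rb)/r$. Thus $Q$ has a unique minimizer $b_0$, and $\hat b\to b_0$ by (F3).

Put $v=u-\BBn\hat b$. Then $n^{-1}\sum_i(v_i-e_i)^2\to0$, so the empirical distribution function of $v$ converges uniformly to $F_e$ in probability. Let $\pi$ be any vector of ranks of $v$, with ties broken arbitrarily. Since $F_e$ is Lipschitz, $n^{-1}\sum_i\{\pi_i/n-F_e(e_i)\}^2\to0$, uniformly in $\pi$. For Lipschitz $\phi$, the triangle inequality through $\phi(\pi_i/n)$ and $\phi(F_e(e_i))$ gives
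\[
\Big[n^{-1}\sum_i\{\varphi_{n,\pi_i}-\varphi(F_e(e_i))\}^2\Big]^{1/2}\le2\|\varphi-\phi\|_2+o_P(1).
\]
The norm $\|\varphi-\phi\|_2$ can be made arbitrarily small. Finally, $L_n(v)$ is the maximum of $\sum_i\varphi_{n,\pi_i}v_i$ over permutations, so every subgradient is a convex combination of the vectors $(\varphi_{n,\pi_i})_i$ just considered.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement (i) follows from Proposition \ref{prop:avar} and Lemma \ref{lem:mono}.

For (ii), equality of the diagonals forces $\V(\eta+W_{\mathbf z})=\V(\eta)$ for every outcome. By Lemma \ref{lem:mono}, $W_{\mathbf z}$ is constant. As $\operatorname{Cov}(\N)$ is positive definite, $\gamma_v=0$ for every $v\in\Os\setminus\Z$. By \eqref{eq:reduced}, such a node $v$ is independent of each outcome given $\X\cup\Os\setminus\{v\}$. But a directed path through causal nodes leads from $v$ to some outcome, and it is open given that set. By faithfulness there is no such $v$.

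For (iii), Lemmas \ref{lem:rank} and \ref{lem:M} provide a smooth $\eta$ and an independent two-valued $W$ with $\V(\eta+W)<\V(\eta)$. Take an independent standard normal $X$, and put $O=W-EW$ and $Y=X+O+\eta$. This model is eligible; for M-regression this follows from \eqref{eq:growth}. By Proposition \ref{prop:avar}, the empty set gives the asymptotic variance $\V(\eta+W)$ and $\{O\}$ gives $\V(\eta)$.
\end{proof}

\begin{Lemma}\label{lem:mono}
Consider a method in $\mathcal C$ and an eligible model. If $W$ is linear in $\N$ and not constant, then $\V(\eta+W)>\V(\eta)$.
\end{Lemma}

\begin{proof}
The least squares case is clear. Put $e=\eta+W$, $f=f_\eta$ and $F=F_\eta$.

\emph{Case (b).} By (F5) and \eqref{eq:rankfactor}, $\lambda(e)=\int f_e^2/g(F_e)\,dx$ with $g$ positive and concave. We have $f_e(x)=Ef(x-W)$ and $F_e(x)=EF(x-W)$. The Cauchy--Schwarz and Jensen inequalities give
\[
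f_e(x)^2\le E\Big[\frac{f(x-W)^2}{g(F(x-W))}\Big]\,E\big[g(F(x-W))\big]
\le E\Big[\frac{f(x-W)^2}{g(F(x-W))}\Big]\,g(F_e(x)).
\]
Divide by $g(F_e(x))$ and integrate to obtain $\lambda(e)\le\lambda(\eta)$.

Suppose that equality holds, and take $w<w'$ in the support of $W$. Both inequalities are then equalities for almost all $x$. The first shows that the positive continuous function $f/g(F)$ has period $w'-w$. The second shows that $g$ is affine on the intervals $(F(x-w'),F(x-w))$. These cover $(0,1)$, so $g$ is affine. It is therefore bounded away from zero near one endpoint, and $f/g(F)$ is integrable on a half-line. This contradicts periodicity.

\emph{Case (c).} Shifting the argument of $\psi$ or multiplying $\psi$ by a constant does not change $\V$. So we may take $\psi(x)=\exp(ax)-\exp(-bx)$. Put $m(t)=E\exp\{t(e-\theta)\}$. The equation for $\theta$ says $m(a)=m(-b)$. Hence $\lambda(e)=(a+b)m(a)$ and
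\[
(a+b)^2\,\V(e)=\frac{m(2a)}{m(a)^2}+\frac{m(-2b)}{m(-b)^2}-2\,\frac{m(a-b)}{m(a)m(-b)} .
\]
Each of the three ratios is shift invariant and multiplicative over independent sums. For a nonconstant variable the first two exceed one. The third is at most one, since an increasing and a decreasing function of a variable have nonpositive covariance. So adding $W$ strictly increases $\V$.
\end{proof}

\subsection{Necessity for rank regression}

Below, $G$ is a standard normal variable and $\Phi$ is its distribution function.

\begin{Lemma}\label{lem:rank}
Let $W$ be uniform on $\{0,1\}$. Suppose that a rank regression satisfies $\lambda(\eta+W)\le\lambda(\eta)$ for every finite normal mixture $\eta$ independent of $W$. Then $\varphi$ is the quantile function of a log-concave distribution.
\end{Lemma}

\begin{proof}
We use narrow peaks that carry almost no probability but dominate $\lambda$. Broad components place these peaks at prescribed quantile levels.

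\emph{Step 1: a limit formula.} Consider a normal mixture $e$ with fixed weights and distinct fixed means. Each component is either narrow, with standard deviation $\sigma$, or broad, with standard deviation $\sqrt\sigma$. Let the narrow component $j$ have weight $m_j$, and let $l_j$ be the total weight of the components with smaller mean. We claim that
\begin{equation}\label{eq:peaks}
\lim_{\sigma\to0}\sigma\lambda(e)=\sum_{j\text{ narrow}}m_j\,E\big[G\,\varphi(l_j+m_j\Phi(G))\big].
\end{equation}
By \eqref{eq:factor}, a component with weight $m$, mean $\mu$ and standard deviation $s$ contributes $(m/s)E[G\varphi(F_e(\mu+sG))]$ to $\lambda(e)$. Also $mE\varphi(F_e(\mu+sG))^2\le\int\varphi^2=1$. So the broad components contribute $O(\sigma^{-1/2})$. For a narrow component, $F_e(\mu_j+\sigma G)\to l_j+m_j\Phi(G)$. The function $\varphi$ is continuous almost everywhere, and the same second moment bound gives uniform integrability. This proves \eqref{eq:peaks}.

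\emph{Step 2: a quadratic inequality.} Fix $2\varepsilon<u<v<1-2\varepsilon$ and a finitely supported nonnegative sequence $(a_j)_{j\in\mathbb Z}$. For small $\delta>0$ and $|t|<\varepsilon$, let $\eta$ have narrow components of weight $\delta a_j$ at the integers $j$. Give it three broad components: weight $u+t$ at a half-integer far to the left, weight $v-u$ at $1/2$, and the remaining weight at a half-integer far to the right.

Put $u_j=u$ for $j\le0$ and $u_j=v$ for $j\ge1$. For any sequence write $\bar x_j=(x_j+x_{j-1})/2$. The weight of $\eta$ to the left of $j$ is $l_j=t+u_j+\delta\sum_{i<j}a_i$. The variable $\eta+W$ is a mixture of the same type. Its narrow component at $j$ has weight $\delta\bar a_j$, and the weight to the left of it is $\bar l_j$. The hypothesis and \eqref{eq:peaks} give
\[
\sum_j\bar a_jE\big[G\varphi(\bar l_j+\delta\bar a_j\Phi(G))\big]\le\sum_ja_jE\big[G\varphi(l_j+\delta a_j\Phi(G))\big].
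\]
Average over $t$ against a $C^\infty$ density supported in $(-\varepsilon,\varepsilon)$. This replaces $\varphi$ by a mollification $\varphi_\varepsilon$. Divide by $\delta E[G\Phi(G)]>0$ and let $\delta\to0$. Since $EG=0$, we obtain, with $k=\varphi_\varepsilon'$,
\begin{equation}\label{eq:quad}
\sum_j\Big\{\tfrac12k(u_j)a_j^2+\tfrac12k(u_{j-1})a_{j-1}^2-k(\bar u_j)\bar a_j^2\Big\}\ge0 .
\end{equation}
For $j\ne1$ the summand equals $k(u_j)(a_j-a_{j-1})^2/4$. Given $\alpha,\beta\ge0$ and a positive integer $L$, take $a_j=\alpha(1+j/L)_+$ for $j\le0$ and $a_j=\beta\{1-(j-1)/L\}_+$ for $j\ge1$. The terms of \eqref{eq:quad} with $j\neq1$ sum to $\{k(u)\alpha^2+k(v)\beta^2\}/(4L)$. Letting $L\to\infty$ leaves
\begin{equation}\label{eq:joint}
k\Big(\frac{u+v}2\Big)\Big(\frac{\alpha+\beta}2\Big)^2\le\frac{k(u)\alpha^2+k(v)\beta^2}2 .
\end{equation}

\emph{Step 3: concavity.} With $\alpha=\beta$, \eqref{eq:joint} shows that $\varphi_\varepsilon'$ is convex on $(2\varepsilon,1-2\varepsilon)$. Hence $\varphi'''\ge0$ on $(0,1)$ in the sense of distributions. So $\varphi$ is continuously differentiable with a convex derivative. Letting $\varepsilon\to0$ shows that \eqref{eq:joint} holds for $k=\varphi'$ and, by symmetry, for all $u,v\in(0,1)$.

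If $k(u)=0$, then $\alpha=1$, $\beta=0$ give $k((u+v)/2)=0$ for all $v$. The zero set of $k$ is thus open and closed in $(0,1)$. It is empty because $\varphi$ is not constant. Put $g=1/k$. With $\alpha=g(u)$ and $\beta=g(v)$, \eqref{eq:joint} becomes $\{g(u)+g(v)\}/2\le g((u+v)/2)$. So the continuous function $g$ is concave, and (F5) applies.
\end{proof}

\subsection{Necessity for M-regression}

\begin{Lemma}\label{lem:M}
Let $\rho$ be balanced. Suppose that $\V(\eta)\le\V(\eta+W)$ whenever $W$ is two-valued and independent of $\eta$, and $\eta$ is smooth and satisfies
\begin{equation}\label{eq:growth}
E\psi(\eta+t)^2\le C_\eta\exp(C_\eta|t|)\quad\text{for all }t
\end{equation}
with some constant $C_\eta$. Then $\rho$ is quadratic or of the form in Definition \ref{def:class}(c).
\end{Lemma}

\begin{proof}
Put $\Psi(x)=E\psi(x+G)$. This function is infinitely differentiable, with $\Psi'>0$.

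\emph{Step 1: $\psi$ is not bounded.} Suppose that $\psi$ has finite limits $-\psi_-<0<\psi_+$. Choose $p$ with $p\psi_+=(1-p)\psi_-$. Let $\eta\sim p\,\mathcal N(d,1)+(1-p)\,\mathcal N(-d,1)$, let $W=\pm d$ with equal probabilities, and let $d\to\infty$.

The centring equation for $\eta$ is $p\Psi(d-\theta)+(1-p)\Psi(-d-\theta)=0$. By the choice of $p$, it forces $d-\theta\to\infty$ and $-d-\theta\to-\infty$. As $\Psi'$ vanishes at infinity, $\lambda(\eta)\to0$, while $E\xi(\eta)^2$ has a positive limit. So $\V(\eta)\to\infty$.

The centring equation for $\eta+W$ is $p\Psi(2d-\theta)+\Psi(-\theta)+(1-p)\Psi(-2d-\theta)=0$. It forces $\theta$ to stay bounded. Then $\lambda(\eta+W)\ge\Psi'(-\theta)/2$ is bounded away from zero, so $\V(\eta+W)$ is bounded. This contradicts the hypothesis.

Thus $\psi$ is unbounded in both directions. Define
\[
a=\limsup_{x\to\infty}\frac{\log\psi(x)}x,\qquad
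b=\limsup_{x\to\infty}\frac{\log|\psi(-x)|}x,
\]
which lie in $[0,\infty)$. Let $\eta_0$ be a finite mixture of unit variance normals with $E\psi(\eta_0)=0$, and put $\Lambda(t)=E\psi(\eta_0+t)$.

\emph{Step 2: rare large outliers.} We show that every two-valued $W$ with $E\Lambda(W)=0$ satisfies
\begin{equation}\label{eq:outlier}
\{E\Lambda'(W)\}^2\le\Lambda'(0)^2\,E\exp(2aW).
\end{equation}
Fix $\delta>0$, with $\delta<2a$ if $a>0$. For $x_0>0$ define a probability density by
\[
\nu(x)\propto\exp\big[-\max\{2ax,-(2b+1)x\}-\delta|x-x_0|\big].
\]
Then $\log\nu$ is Lipschitz with a constant $C$ that does not depend on $x_0$. The integral $M=\int\psi^2\nu$ is finite. On $x<0$ we have $\nu(x)=\nu(0)\exp\{(2b+1+\delta)x\}$ with $\nu(0)\le2b+1+\delta$, so $\int_{x<0}\psi^2\nu$ is bounded in $x_0$.

Moreover $M\to\infty$ as $x_0\to\infty$. If $a=0$, this holds because the mass of $\nu$ escapes to infinity. If $a>0$, multiply the unnormalized density by $\exp(\delta x_0)$. It then increases to the integrable function $\exp[-\max\{2ax,-(2b+1)x\}+\delta x]$. The integral of $\psi^2$ against this limit is infinite, by the definition of $a$ and the monotonicity of $\psi$.

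Let $\eta$ have density $(1-q)f_{\eta_0}+q\nu$ with $q=M^{-3/4}$. It is smooth and satisfies \eqref{eq:growth}. The contributions of $q\nu$ to $E\psi(\eta+t)$ and to $\int\psi(x+t)f_\eta'(x)\,dx$ are $O(q\sqrt M)=o(1)$, uniformly for bounded $t$. So, as $x_0\to\infty$, the centring constants of $\eta$ and $\eta+W$ both tend to zero, and
\[
\lambda(\eta)\to\Lambda'(0),\qquad\lambda(\eta+W)\to E\Lambda'(W).
\]
The numerators of $\V$, in contrast, are dominated by $q\nu$, because $qM\to\infty$. We have
\[
\nu(y-w)\ge\exp(-C|w|)\,\nu(y)\quad(y\in\mathbb R),\qquad
\nu(y-w)\le\exp(2aw+\delta|w|)\,\nu(y)\quad(y\ge0).
\]
Hence the numerator of $\V(\eta)$ is at least $\{1-o(1)\}qM$. That of $\V(\eta+W)$ is at most $\{E\exp(2aW+\delta|W|)+o(1)\}qM$. The hypothesis now gives \eqref{eq:outlier}, on letting $x_0\to\infty$ and then $\delta\to0$.

\emph{Step 3: a differential equation.} Put $H(t)=\Lambda'(t)-\Lambda'(0)\{1+\exp(2at)\}/2$. Since $\sqrt z\le(1+z)/2$, \eqref{eq:outlier} gives $EH(W)\le0$. For $t<0<s$, let $W$ take the values $t$ and $s$ with probabilities proportional to $\Lambda(s)$ and $|\Lambda(t)|$. Then $H(t)/|\Lambda(t)|\le-H(s)/\Lambda(s)$. As $H(0)=\Lambda(0)=0$, letting $s\downarrow0$ gives
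\[
\frac{H(t)}{|\Lambda(t)|}\le a-\frac{\Lambda''(0)}{\Lambda'(0)}\qquad(t<0).
\]
For large $x$ we have $|\Lambda(-x)|\ge P(\eta_0\le0)|\psi(-x)|-E|\psi(\eta_0)|$. So $|\Lambda(-x)|\to\infty$ and $\limsup_x x^{-1}\log|\Lambda(-x)|\ge b$. At $t=-x$, the left side of the last display is $\frac{d}{dx}\log|\Lambda(-x)|+o(1)$, and its upper limit is therefore at least $b$. This shows $\Lambda''(0)\le(a-b)\Lambda'(0)$.

The reflected loss $\rho(-x)$ also satisfies the hypothesis, with $a$ and $b$ exchanged. Applying the same argument to it and to $-\eta_0$ gives the reverse inequality. So
\[
\Lambda''(0)=(a-b)\Lambda'(0).
\]
For $\Psi(x)<0<\Psi(y)$, apply this to the mixture of $\mathcal N(x,1)$ and $\mathcal N(y,1)$ with weights proportional to $\Psi(y)$ and $-\Psi(x)$. It shows that $\{\Psi''-(a-b)\Psi'\}/\Psi$ takes the same value at $x$ and $y$. Hence $\Psi''-(a-b)\Psi'=\kappa\Psi$ for a constant $\kappa$.

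The solution $\Psi$ is increasing and unbounded in both directions. This is possible only if the characteristic roots are both zero, or real with opposite signs. So $\Psi$ is affine, or a positive multiple of an increasing exponential minus a positive multiple of a decreasing one. Convolution with the normal density maps each of these two families onto itself, and it is injective on functions of at most exponential growth. Thus $\psi$ has the same form, and integration gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:errors}}

\begin{proof}[Proof of Theorem \ref{thm:errors}]
Write $f,F,h$ for $f_\eta,F_\eta,h_\eta$, and let $e=\eta+W$ with $W$ independent of $\eta$. By Proposition \ref{prop:avar}, \eqref{eq:opt} follows once $\V(e)\ge\V(\eta)$.

(i) If $\eta$ is log-concave, then $h$ is concave by (F5). So $f_e(x)=Eh(F(x-W))\le h(F_e(x))$, that is, $h_e\le h$. Now apply \eqref{eq:rankfactor}.

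Otherwise there are $u<v$ with $\{h(u)+h(v)\}/2>h(t)$, where $t=(u+v)/2$. Choose $x$ and $d$ with $F(x-d)=u$ and $F(x+d)=v$, and let $W=\pm d$ with equal probabilities. Then $F_e(x)=t$ and $h_e(t)=\{h(u)+h(v)\}/2>h(t)$. For quantile regression at level $t$ this means $\V(e)<\V(\eta)$. The model in the proof of Theorem \ref{thm:main}(iii) then violates \eqref{eq:opt}.

(ii) For an even unimodal $f$, both $f(t)$ and $P(|\eta+t|\le r)$ are largest at $t=0$. The function $\psi^2$ is almost everywhere a nondecreasing function of $|x|$. Conditioning on $W$ therefore gives $E\psi(e-\theta)^2\ge E\psi(\eta)^2$. The measure $d\psi$ is an atom at zero plus a mixture of Lebesgue measures on symmetric intervals. Hence
\[
\lambda(e)=E\int f(x+\theta-W)\,d\psi(x)\le\int f\,d\psi=\lambda(\eta).
\]
The centring constant of $\eta$ is zero, so $\V(e)\ge\V(\eta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:equiv} and Corollary \ref{cor:hidden}}

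\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Put $Y_0=\tau^T\X+\gamma^T\Os$ and $\ell=-f_\eta'/f_\eta$. For any $\Z\subseteq\N\setminus\X$ we have $p(y\mid\X,\Z)=E[f_\eta(y-Y_0)\mid\X,\Z]$. Bayes' formula gives
\[
\zeta_{\mathbf z}:=-\partial_y\log p(Y\mid\X,\Z)=E[\ell(\eta)\mid\X,\Z,Y].
\]
Hence $J_{\mathbf z}=E\zeta_{\mathbf z}^2$ is nondecreasing in $\Z$, is at most $I(\eta)$, and equals $I(\eta)$ for $\Z=\Os$. It is positive because a density on $\mathbb R$ cannot be constant. Together with $\Sz\preceq\So$, this proves (iv).

For (iii), the first separation shows that $Y$ has the same conditional density given $(\X,\Z_2)$ as given $(\X,\Z_1,\Z_2)$. So $J_{\mathbf z_1}\le J_{\mathbf z_1\mathbf z_2}=J_{\mathbf z_2}$. The covariance matrix of $\N$ is that of a Gaussian model on the same DAG. The second separation therefore gives $\Sigma_{\mathbf{xx}.\mathbf z_1}=\Sigma_{\mathbf{xx}.\mathbf z_1\mathbf z_2}\preceq\Sigma_{\mathbf{xx}.\mathbf z_2}$. The two inequalities prove (iii).

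Now take $A,B,U,\Gamma$ from Lemma \ref{lem:split}. By part (ii) of that lemma, $\zeta_{\mathbf z}=E[\ell(\eta)\mid B,U]$, which is independent of $A$.

For (i), consider the laws of $(\X,\Z,Y+\vartheta^TA)$. By (F4), their score at $\vartheta=0$ is $A\zeta_{\mathbf z}$, so their information is $J_{\mathbf z}\mathrm{Id}$. The design has full rank with probability tending to one. On that event, replacing $Y$ by $Y+\vartheta^TA$ adds $\Gamma\vartheta$ to $T_n$. So $T_n-\tau$ is a regular estimator of $\Gamma\vartheta$. The claim follows from (F4) and $\Gamma\Gamma^T=\Sz^{-1}$.

For (ii), start from the Wilcoxon regression of $Y$ on $(\X,\Z)$. Choose the minimizer nearest to the least squares fit, which makes it equivariant. Write its estimate as $\tilde\tau=\tau+\Gamma\tilde a$ and its residuals as $\tilde e_i=U_i-\tilde a^TA_i-\tilde b^TB_i$. By \eqref{eq:goal}, $\tilde a=O_P(n^{-1/2})$. By Lemma \ref{lem:fit}, applied with $(A,B)$ in place of $B$, $\tilde b$ converges in probability to some $b_*$. Put $e=U-b_*^TB$.

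Let $\chi(e,B)$ be a $C^\infty$ function with compact support. Integration by parts gives $\kappa:=E\partial_e\chi(e,B)=E[\chi(e,B)\zeta_{\mathbf z}]$. If $\kappa\ne0$, define
\[
T_n=\tilde\tau+\frac1{n\kappa}\,\Gamma\sum_iA_i\,\chi(\tilde e_i,B_i).
\]
This estimator is equivariant, since the residuals are invariant. The derivative $\partial_e\chi$ is uniformly continuous, $B$ is bounded on its support, and $\max_i|\tilde a^TA_i|\to0$ in probability. A Taylor expansion gives
\[
n^{-1/2}\sum_iA_i\chi(\tilde e_i,B_i)=n^{-1/2}\sum_iA_i\chi(U_i-\tilde b^TB_i,B_i)-\kappa\sqrt n\,\tilde a+o_P(1).
\]
The functions $A\chi(U-b^TB,B)$ have mean zero for every $b$. They are Lipschitz in $b$, with a square integrable Lipschitz constant. Their empirical process is thus asymptotically equicontinuous near $b_*$ (van der Vaart, 1998, Example 19.7), and we may replace $\tilde b$ by $b_*$. Therefore
\[
\sqrt n(T_n-\tau)=\frac{\Gamma}{\kappa\sqrt n}\sum_iA_i\chi(e_i,B_i)+o_P(1)
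\xrightarrow{d}\mathcal N\Big(0,\frac{E\chi^2}{\kappa^2}\,\Sz^{-1}\Big).
\]
The variable $\zeta_{\mathbf z}$ is a square integrable function of $(e,B)$, so we can let $\chi\to\zeta_{\mathbf z}$ in mean square. Then $E\chi^2/\kappa^2\to1/J_{\mathbf z}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hidden}]
Kim et al.\ (2026, proof of Theorem 4) show the following under Conditions I and II. Every observed valid set can be turned into $\Os_R$ in three steps, each leading to a valid set. A step from a set $\Z$ either adds a set $\mathbf S$ with $\X\perp_{\D}\mathbf S\mid\Z$, or deletes a set $\mathbf T$ with $Y\perp_{\D}\mathbf T\mid\X\cup(\Z\setminus\mathbf T)$. By Theorem \ref{thm:equiv}(iii), each step weakly decreases $\avar^*$ in the Loewner order.
\end{proof}

\end{document}
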